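\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\range}{range}

\title{\LARGE\bf A short convergence proof for decentralized SQP
via complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decentralized SQP method of Stomberg, Engelmann, and Faulwasser solves
non-convex problems by running ADMM on each quadratic subproblem until a
residual test is met. Its existing convergence proof shows that all ADMM
iterates have the optimal active set and then appeals to inexact Newton
theory. We give a short, self-contained proof which never determines an
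active set. One inner product bounds the distance to the solution by the
subproblem residual, and the linear, superlinear, and quadratic rates follow
from this bound. Strict complementarity is not needed. A few more lines
also remove the assumption that inequality and coupling constraints act on
different variables.
\end{abstract}

\section{Introduction}

Power networks and distributed model predictive control give rise to
non-convex Nonlinear Programs (NLPs) which one would like to solve without a
central coordinator. For this purpose, Stomberg, Engelmann, and Faulwasser
proposed d-SQP, a Sequential Quadratic Programming (SQP) scheme whose
Quadratic Programs (QPs) are solved inexactly by the Alternating Direction
Method of Multipliers (ADMM)~\cite{SEF}. Their main result
\cite[Theorem~2]{SEF} gives local convergence at a q-linear, q-superlinear,
or q-quadratic rate, depending on the inner tolerances.\footnote{We refer
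throughout to the revised version of~\cite{SEF}.}

Three lines of earlier work bear on this result.
a)~The proof in~\cite{SEF}, which is the only one we know of, reduces d-SQP
to an inexact Newton method by identifying the active set. It passes through
an auxiliary theorem and four lemmas. These in turn rest on the basic
sensitivity theorem~\cite{Fiacco} and on convergence theorems for exact
SQP~\cite{GK}, inexact Newton methods~\cite{DES}, and ADMM~\cite{HY}.
b)~The later article~\cite{SEDF} proves q-linear convergence for a variant
with a fixed number of inner iterations. It also builds on exact SQP and
strict complementarity, and it does not treat the residual test.
c)~In centralized optimization, active sets can be avoided through error
bounds for the Karush-Kuhn-Tucker (KKT) system~\cite{Robinson,HG}. This has
been done for exact SQP~\cite{Bonnans}, truncated SQP~\cite{IS}, and inexact
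Newton methods for generalized equations~\cite{CDK}. Such bounds apply to
points already known to be near the solution, a property which would still
have to be shown for the output of ADMM.

We borrow the error bound viewpoint from c) and make two contributions.
First, we prove \cite[Theorem~2]{SEF} with two short lemmas, using only
linear algebra, Taylor's theorem, and the KKT conditions of convex QPs.
The main point is that the curvature assumption of~\cite{SEF} yields an
elementary error bound for \emph{every} approximate QP solution, wherever it
lies. Thus the path taken by ADMM is irrelevant, and it is enough that its
residual tends to zero. Second, we weaken the hypotheses. The proof does not
use strict complementarity, and a short supplement removes the decoupling
assumption which was added in the revision of~\cite{SEF}.

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:dsqp} contains
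the proof and the supplement. The appendix shows that the inner loop can be
infinite if its tolerance is exactly zero, a case which our proof covers.
As the algorithm is unchanged, we refer to~\cite{SEF} for numerical results.

\textit{Notation:} We write $(x,y)$ for stacked column vectors, and
$[A]_{\mathcal A}$ and $a_{\mathcal A}$ for the rows and components indexed
by $\mathcal A$. The Jacobian of a map $g$ is $\nabla g^\top$. Norms are
Euclidean unless stated otherwise. The relation $a\lesssim b$ means
$a\le Cb$ for a constant $C$ which depends only on the NLP and on its KKT
point $p^\star$.

\section{Problem statement and preliminaries}\label{sec:problem}

Subsystems $i=1,\dots,S$ have variables $x_i\in\mathbb R^{n_i}$ and three
times continuously differentiable functions $f_i,g_i,h_i$. With
$x\doteq(x_1,\dots,x_S)$, they jointly solve
\begin{equation}\label{eq:nlp}
\begin{aligned}
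\min_x\quad & f(x)\doteq f_1(x_1)+\dots+f_S(x_S)\\
\text{s.t.}\quad & g(x)\doteq(g_1(x_1),\dots,g_S(x_S))=0 &&|\;\nu,\\
& h(x)\doteq(h_1(x_1),\dots,h_S(x_S))\le0 &&|\;\mu,\\
& Ex=c &&|\;\lambda.
\end{aligned}
\end{equation}
Collect the variables and multipliers in $p\doteq(x,\nu,\mu,\lambda)$ and set
\begin{align*}
L(p)&\doteq f(x)+\nu^\top g(x)+\mu^\top h(x)+\lambda^\top(Ex-c),\\
\tilde F(p)&\doteq(\nabla_xL(p),\,g(x),\,Ex-c).
\end{align*}
We call a pair $(z,\mu)$ \emph{complementary} if $z\le0$, $\mu\ge0$, and
$\mu^\top z=0$. Then $p$ is a KKT point if and only if $\tilde F(p)=0$ and
$(h(x),\mu)$ is complementary.

Fix a KKT point $p^\star$ and let $h^\star\doteq h(x^\star)$. Let
$\mathcal A$ and $\mathcal I$ index the zero and the negative components of
$h^\star$, respectively.

\begin{ass}[Regularity]\label{ass:kkt}
The following holds at $p^\star$.
\begin{enumerate}
\item[i)] $u^\top\nabla^2_{xx}L(p^\star)u>0$ whenever $u\ne0$ and
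$\nabla g(x^\star)^\top u=0$.
\item[ii)] The rows of $J(x^\star)$ are linearly independent, where $J(x)$
stacks $\nabla g(x)^\top$, $[\nabla h(x)^\top]_{\mathcal A}$, and $E$.
\hfill$\square$
\end{enumerate}
\end{ass}

Since $\nabla^2_{xx}L$ and $\nabla g$ are block diagonal, this is
\cite[Assumption~1]{SEF} without strict complementarity.

\subsection{Sequential quadratic programming}

A superscript $k$ marks evaluation at the outer iterate $p^k$. We put
$H^k\doteq\nabla^2_{xx}L(p^k)$, $e_k\doteq\|p^k-p^\star\|$, and
$\tilde h^k(s)\doteq h^k+\nabla h^{k\top}s$. The SQP subproblem is
\begin{equation}\label{eq:qp}
\min_{s\in\mathbb S^k\cap\mathbb E^k}\;
\phi^k(s)\doteq\tfrac12s^\top H^ks+\nabla f^{k\top}s,
\end{equation}
where
\begin{align*}
\mathbb S^k&\doteq\{s\mid g^k+\nabla g^{k\top}s=0,\ \tilde h^k(s)\le0\},\\
\mathbb E^k&\doteq\{s\mid E(x^k+s)=c\}.
\end{align*}
Its residual $R^k(p)\doteq\tilde F^k+\nabla\tilde F^{k\top}(p-p^k)$ equals,
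with $s=x-x^k$,
\[
R^k(p)=\begin{bmatrix}
\nabla f^k+H^ks+\nabla g^k\nu+\nabla h^k\mu+E^\top\lambda\\
g^k+\nabla g^{k\top}s\\
Ex-c\end{bmatrix}.
\]
The KKT conditions of~\eqref{eq:qp} say that $R^k(p)=0$ and that
$(\tilde h^k(s),\mu)$ is complementary. We call such a $p$ an \emph{exact
SQP iterate}.

Under Assumption~\ref{ass:kkt} there are $\alpha,\beta,\varepsilon_1>0$ such
that, for $e_k<\varepsilon_1$ and all vectors $u,v$,
\begin{subequations}
\begin{align}
u^\top H^ku+\beta\|\nabla g^{k\top}u\|^2&\ge\alpha\|u\|^2,\label{eq:curv}\\
\|J^{k\top}v\|&\ge\alpha\|v\|,\label{eq:licq}\\
\|R^k(p^\star)\|+\|\tilde h^k(x^\star-x^k)-h^\star\|&\lesssim e_k^2.
\label{eq:taylor}
\end{align}
\end{subequations}
Indeed, at $p^k=p^\star$ the quadratic form in~\eqref{eq:curv} is positive
definite for some $\beta$, cf.~\cite{Debreu}. Otherwise, for each
$\beta\in\mathbb N$ it would be nonpositive at some unit vector, and an
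accumulation point of these vectors would violate i). Positive definiteness
and full rank persist under small perturbations, which
gives~\eqref{eq:curv} and~\eqref{eq:licq}. Estimate~\eqref{eq:taylor} is
Taylor's theorem for $\tilde F$ and $h$, as $\tilde F(p^\star)=0$.

\begin{defi}[Rates]\label{def:rates}
Convergence $p^k\to p^\star$ is q-linear if $e_{k+1}\le qe_k$ for some $q<1$
and all large $k$, q-superlinear if $e_{k+1}=o(e_k)$, and q-quadratic if
$e_{k+1}=O(e_k^2)$.\hfill$\square$
\end{defi}

\subsection{Alternating direction method of multipliers}

Fix $\rho>0$ and index the inner iterations by $l$. ADMM for~\eqref{eq:qp}
starts from $\bar s^0=0$, $\gamma^0=E^\top\lambda^k$ and computes
\begin{subequations}\label{eq:admm}
\begin{align}
s^{l+1}&=\argmin_{s\in\mathbb S^k}\ \phi^k(s)+\gamma^{l\top}s
+\tfrac\rho2\|s-\bar s^l\|^2,\label{eq:admm1}\\
\bar s^{l+1}&=\argmin_{\bar s\in\mathbb E^k}\ -\gamma^{l\top}\bar s
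+\tfrac\rho2\|s^{l+1}-\bar s\|^2,\label{eq:admm2}\\
\gamma^{l+1}&=\gamma^l+\rho(s^{l+1}-\bar s^{l+1}).\label{eq:admm3}
\end{align}
\end{subequations}
Problem~\eqref{eq:admm1} splits into one QP per subsystem. Let
$(\nu^{l+1},\mu^{l+1})$ be any multipliers of~\eqref{eq:admm1} and
$\lambda^{l+1}$ the multiplier of~\eqref{eq:admm2}. For $l\ge1$ define
\[
p^{k,l}\doteq(x^k+\bar s^l,\nu^l,\mu^l,\lambda^l),\qquad
w^l\doteq\bar s^l-s^l.
\]
Stationarity in~\eqref{eq:admm2} reads $\gamma^{l+1}=E^\top\lambda^{l+1}$.
Combining this with~\eqref{eq:admm3} and the KKT conditions
of~\eqref{eq:admm1} gives, for $l\ge1$,
\begin{gather}
w^l\in\range E^\top,\quad(\tilde h^k(s^l),\mu^l)\text{ is complementary},
\label{eq:comp}\\
R^k(p^{k,l})=\big(H^kw^l-\rho(\bar s^l-\bar s^{l-1}),\
\nabla g^{k\top}w^l,\ 0\big).\label{eq:res}
\end{gather}

\section{Decentralized sequential quadratic programming}\label{sec:dsqp}

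The proof has two independent parts. On the outer level, a small residual
and complementarity force a point to be close to $p^\star$. On the inner
level, ADMM makes the residual small.

\subsection{Outer convergence}

\begin{lem}[Error bound]\label{lem:outer}
Under Assumption~\ref{ass:kkt} there is $\delta_0>0$ with the following
property. Let $e_k<\varepsilon_1$, let $p=(x,\nu,\mu,\lambda)$ be any point,
and let $(z,\mu)$ be complementary. If
\[
\delta\doteq\|R^k(p)\|+\|\tilde h^k(x-x^k)-z\|+e_k^2\le\delta_0,
\]
then $\|p-p^\star\|\lesssim\delta$.\hfill$\square$
\end{lem}

\begin{proof}
In (a), one inner product bounds the primal error and the multipliers
$\mu_{\mathcal I}$. In (b), linear independence bounds the other multipliers.

(a) Write $(\Delta x,\Delta\nu,\Delta\mu,\Delta\lambda)\doteq p-p^\star$,
$D\doteq\|p-p^\star\|$, and
\begin{align*}
r_1&\doteq H^k\Delta x+\nabla g^k\Delta\nu+\nabla h^k\Delta\mu
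+E^\top\Delta\lambda,\\
r_2&\doteq\nabla g^{k\top}\Delta x,\qquad r_3\doteq E\Delta x,\\
r_4&\doteq\nabla h^{k\top}\Delta x-(z-h^\star).
\end{align*}
Here $(r_1,r_2,r_3)=R^k(p)-R^k(p^\star)$, and $r_4$ is the difference of
$\tilde h^k(x-x^k)-z$ and $\tilde h^k(x^\star-x^k)-h^\star$. Hence
$\|r_j\|\lesssim\delta$ for all $j$ by~\eqref{eq:taylor}. The inner product
of $r_1$ with $\Delta x$ gives
\begin{multline}\label{eq:inner}
\Delta x^\top H^k\Delta x+\Delta\mu^\top(z-h^\star)\\
=\Delta x^\top r_1-\Delta\nu^\top r_2-\Delta\lambda^\top r_3
-\Delta\mu^\top r_4\lesssim\delta D.
\end{multline}
Choose $\sigma>0$ with $h^\star_j\le-\sigma$ for all $j\in\mathcal I$. Since
$(z,\mu)$ and $(h^\star,\mu^\star)$ are both complementary,
\begin{equation}\label{eq:slack}
\Delta\mu^\top(z-h^\star)=-\mu^\top h^\star-\mu^{\star\top}z
\ge\sigma\|\mu_{\mathcal I}\|.
\end{equation}
Add $\beta\|r_2\|^2\lesssim\delta D$ to~\eqref{eq:inner} and
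use~\eqref{eq:curv} and~\eqref{eq:slack} to get
\begin{equation}\label{eq:key}
\|\Delta x\|^2+\|\mu_{\mathcal I}\|\lesssim\delta D.
\end{equation}

(b) As $\Delta\mu_{\mathcal I}=\mu_{\mathcal I}$, the definition of $r_1$
reads
\[
J^{k\top}(\Delta\nu,\Delta\mu_{\mathcal A},\Delta\lambda)
=r_1-H^k\Delta x-[\nabla h^{k\top}]_{\mathcal I}^\top\mu_{\mathcal I}.
\]
Thus $D\lesssim\delta+\|\Delta x\|+\|\mu_{\mathcal I}\|$
by~\eqref{eq:licq}. With~\eqref{eq:key}, there is a constant $C$ such that
\[
D\le C\big(\delta+\sqrt{\delta D}+\delta D\big).
\]
We have $C\sqrt{\delta D}\le D/4+C^2\delta$, and $C\delta D\le D/4$ if
$\delta\le\delta_0\doteq1/(4C)$. Therefore $D\le2(C+C^2)\delta$.
\end{proof}

Inequality~\eqref{eq:slack} takes the place of active-set identification.
The multipliers of constraints which are inactive at $x^\star$ need not
vanish, because the slack of these constraints keeps them small.

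\subsection{Inner convergence}

Part (b) of the next proof is the classical monotonicity argument for ADMM
and Douglas-Rachford splitting, cf.~\cite{EB} and \cite[Appendix~A]{Boyd}.
We give it in full.

\begin{lem}[Vanishing residual]\label{lem:inner}
Under Assumption~\ref{ass:kkt} there is $\varepsilon_2\in(0,\varepsilon_1]$
such that, for $e_k<\varepsilon_2$, an exact SQP iterate exists, the
iteration~\eqref{eq:admm} is well defined, and $w^l\to0$ and
$R^k(p^{k,l})\to0$ as $l\to\infty$.\hfill$\square$
\end{lem}

\begin{proof}
We check that, (a), all QPs are solvable and that, (b), the ADMM increments
are square summable.

(a) By~\eqref{eq:licq}, the system $J^ks=-(g^k,h^k_{\mathcal A},Ex^k-c)$ has
a solution with $\|s\|\lesssim e_k$. For small $e_k$ it also satisfies
$\tilde h^k(s)_{\mathcal I}<0$, so $\mathbb S^k\cap\mathbb E^k$ is nonempty.
By~\eqref{eq:curv}, $\phi^k$ is strongly convex on $\mathbb S^k$.
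Thus~\eqref{eq:qp}, \eqref{eq:admm1}, and~\eqref{eq:admm2} are strongly
convex problems on nonempty polyhedra, and they have minimizers and
multipliers.

(b) Let $\hat p$ be an exact SQP iterate, $\hat s\doteq\hat x-x^k$, and
$\hat\gamma\doteq E^\top\hat\lambda$. For $l\ge1$ put
\[
a^l\doteq\bar s^l-\hat s,\quad b^l\doteq(\gamma^l-\hat\gamma)/\rho,\quad
t^l\doteq s^{l+1}-\bar s^l.
\]
By the KKT conditions and convexity, $\hat s$ minimizes
$\phi^k(s)+\hat\gamma^\top s$ over $\mathbb S^k$, and $s^{l+1}$ minimizes
$\phi^k(s)+(\gamma^l+\rho t^l)^\top s$ over $\mathbb S^k$. Comparing each
minimizer with the other and adding the two inequalities yields
\[
(b^l+t^l)^\top(a^l+t^l)\le0.
\]
The vectors $a^l\in\ker E$ and $b^l\in\range E^\top$ are orthogonal, so
$y^l\doteq a^l+b^l$ satisfies $y^{l\top}t^l\le-\|t^l\|^2$.
By~\eqref{eq:admm3}, $y^{l+1}=y^l+t^l$. Hence
\[
\|y^{l+1}\|^2\le\|y^l\|^2-\|t^l\|^2,
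\]
and $t^l\to0$. The two terms of $t^l=(\bar s^{l+1}-\bar s^l)-w^{l+1}$ lie in
$\ker E$ and $\range E^\top$, so both tend to zero. Now
apply~\eqref{eq:res}.
\end{proof}

\subsection{Local convergence of decentralized SQP}

\begin{algorithm}[t]
\caption{d-SQP \cite[Algorithm~3]{SEF} in stacked variables}\label{alg:dsqp}
\begin{algorithmic}[1]
\State Input: $p^0$, $\rho>0$
\For{$k=0,1,2,\dots$}
\State form QP~\eqref{eq:qp} at $p^k$ and choose $\eta^k\in[0,1)$
\State run~\eqref{eq:admm} up to the first $l\ge1$ with
\begin{equation}\label{eq:stop}
\|R^k(p^{k,l})\|\le\eta^k\|\tilde F^k\|
\end{equation}
\State $p^{k+1}=p^{k,l}$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:dsqp} restates d-SQP. We omit the outer termination test,
which only truncates the sequence $\{p^k\}$.

One case calls for a convention. If $\eta^k\|\tilde F^k\|=0$,
then~\eqref{eq:stop} demands a zero residual, which ADMM may reach only in
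the limit (Example~\ref{ex:zero}). If the inner loop does not stop in this
case, we let $p^{k+1}$ be the exact SQP iterate. Remark~\ref{rem:limit}
shows that this is the limit of the inner iterates.

The remaining hypothesis is \cite[Assumption~2]{SEF}, without its
requirement $c=0$.

\begin{ass}[Decoupling]\label{ass:dec}
$\nabla h(x)^\top E^\top=0$ for every~$x$.\hfill$\square$
\end{ass}

\begin{thm}[{Convergence of d-SQP, cf.\ \cite[Theorem~2]{SEF}}]
\label{thm:main}
Under Assumptions~\ref{ass:kkt} and~\ref{ass:dec} there are
$\varepsilon,\eta>0$ with the following property. If $e_0<\varepsilon$ and
$\eta^k\le\eta$ for all $k$, then Algorithm~\ref{alg:dsqp} is well defined,
every inner loop with $\eta^k\|\tilde F^k\|>0$ is finite, and
$p^k\to p^\star$
\begin{enumerate}
\item[i)] q-linearly,
\item[ii)] q-superlinearly, if $\eta^k\to0$,
\item[iii)] q-quadratically, if $\eta^k=O(\|\tilde F^k\|)$.
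\end{enumerate}
This holds for any choice of norms in~\eqref{eq:stop} and in the definition
of $e_k$.\hfill$\square$
\end{thm}

\begin{proof}
We derive, (a), a recursion for $e_k$ and then, (b), read off the rates.

(a) Let $e_k<\varepsilon_2$. By Lemma~\ref{lem:inner}, the inner loop stops
if its tolerance is positive, and $p^{k+1}$ exists in every case. Since
$\|\tilde F^k\|\lesssim e_k$, we have $\|R^k(p^{k+1})\|\lesssim\eta^ke_k$.

Let $z\doteq\tilde h^k(x^{k+1}-x^k)$. Then $(z,\mu^{k+1})$ is complementary.
For an exact SQP iterate this holds by definition. For an ADMM iterate it
follows from~\eqref{eq:comp}, because Assumption~\ref{ass:dec} gives
$\nabla h^{k\top}w^l=0$ and hence $z=\tilde h^k(s^l)$.

For small $e_k$, Lemma~\ref{lem:outer} therefore applies to $p^{k+1}$ with
$\delta\lesssim(\eta^k+e_k)e_k$. So there are $K>0$ and
$\varepsilon_3\in(0,\varepsilon_2]$ such that
\begin{equation}\label{eq:rec}
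e_{k+1}\le K(\eta^k+e_k)\,e_k\quad\text{whenever }e_k<\varepsilon_3.
\end{equation}
As all norms are equivalent, other norms change only the constants.

(b) Take $\eta\doteq1/(4K)$ and $\varepsilon\doteq\min(\varepsilon_3,\eta)$.
By induction, $e_k<\varepsilon$ and $e_{k+1}\le e_k/2$ for all $k$, which is
i). If $\eta^k\to0$, then $K(\eta^k+e_k)\to0$, which is ii). If
$\eta^k=O(\|\tilde F^k\|)$, then $\eta^k=O(e_k)$, and~\eqref{eq:rec} gives
iii).
\end{proof}

\subsection{Coupled inequalities and discussion}

The constants $\varepsilon$ and $\eta$ found above do not depend on $\rho$.
Moreover, Assumption~\ref{ass:dec} entered only through
$\nabla h^{k\top}w^l=0$. The revision of~\cite{SEF} introduced this
assumption to keep $\bar s^l$ on the optimal active set.
Lemma~\ref{lem:outer} merely needs $w^l$ to be small, and the stopping
criterion already ensures this.

\begin{thm}[Coupled inequalities]\label{thm:coupled}
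Theorem~\ref{thm:main} remains true without Assumption~\ref{ass:dec}, with a
radius $\varepsilon$ that may depend on $\rho$.\hfill$\square$
\end{thm}

\begin{proof}
We show that, (a), the residual bounds $w^l$ and that, (b),
the recursion~\eqref{eq:rec} holds from $k=1$ on.

(a) Let $e_k<\varepsilon_2$ and write $R^k(p^{k,l})=(r_1,r_2,0)$.
By~\eqref{eq:comp} and~\eqref{eq:licq}, $w^l=E^\top v$ with
$\|v\|\le\|w^l\|/\alpha$. From~\eqref{eq:curv} and~\eqref{eq:res},
\[
\alpha\|w^l\|^2\le w^{l\top}(r_1+\beta\nabla g^kr_2)
+\rho\,v^\top E(\bar s^l-\bar s^{l-1}).
\]
The vector $E(\bar s^l-\bar s^{l-1})$ equals $c-Ex^k$ for $l=1$ and zero for
$l\ge2$. Consequently,
\[
\|w^l\|\lesssim\|R^k(p^{k,l})\|+\rho\|Ex^k-c\|.
\]

(b) For $p^{k+1}=p^{k,l}$, take $z=\tilde h^k(s^l)$ in
Lemma~\ref{lem:outer}, as~\eqref{eq:comp} allows. Then
$\tilde h^k(\bar s^l)-z=\nabla h^{k\top}w^l$, so (a) gives
\[
\delta\lesssim(\eta^k+e_k)e_k+\rho\|Ex^k-c\|.
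\]
For an exact SQP iterate, this bound holds with $z$ as before. If $k\ge1$,
then $Ex^k=c$, and we recover~\eqref{eq:rec} with new constants. If $k=0$,
then $\|Ex^0-c\|\lesssim e_0$, so $e_1\lesssim(1+\rho)e_0$ for small $e_0$.
For small $\varepsilon$, part (b) of the previous proof thus applies from
$p^1$ on. This suffices by Definition~\ref{def:rates}.
\end{proof}

\begin{rem}[Limit of the inner iterates]\label{rem:limit}
For small $e_k$, the iterates $p^{k,l}$ converge to any exact SQP iterate
$\hat p$, which is therefore unique. To see this, note that
$\|\hat p-p^\star\|\lesssim e_k^2$ by Lemma~\ref{lem:outer}. The QP
constraints indexed by $\mathcal I$ are thus inactive at $\hat p$.
By~\eqref{eq:curv} and~\eqref{eq:licq}, QP~\eqref{eq:qp} in the variable
$x=x^k+s$ is then an instance of~\eqref{eq:nlp} which satisfies
Assumption~\ref{ass:kkt} at $\hat p$. Linearizing this instance at $\hat p$
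reproduces the residual $R^k$ and the QP constraints. Applied to it,
Lemma~\ref{lem:outer} bounds $\|p^{k,l}-\hat p\|$ for large $l$ by a fixed
multiple of $\|R^k(p^{k,l})\|+\|\nabla h^{k\top}w^l\|$. This tends to zero
by Lemma~\ref{lem:inner}.\hfill$\square$
\end{rem}

\begin{rem}[Avoiding a zero tolerance]
Let $F(p)\doteq(\tilde F(p),\min(-h(x),\mu))$, with the minimum taken
componentwise. This map vanishes only at KKT points, and
$\|F^k\|\lesssim e_k$ near $p^\star$. Hence the proofs stay valid if the
right-hand side of~\eqref{eq:stop} is replaced by $\eta^k\|F^k\|$. For
$\eta^k>0$, the inner loop is then finite whenever $p^k$ is not a KKT point.
\hfill$\square$
\end{rem}

\section{Conclusion and Outlook}

The local convergence of d-SQP follows from an elementary error bound and
the decay of the ADMM residual. The argument needs no sensitivity analysis,
active-set identification, or Newton convergence theory. It gives all three
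rates of~\cite{SEF} without strict complementarity and without decoupled
inequality constraints. Since Lemma~\ref{lem:outer} does not refer to ADMM,
it may also be useful for other decentralized QP solvers.

\appendix

\begin{ex}[An infinite inner loop]\label{ex:zero}
Take two subsystems with $x_i=(x_{i1},x_{i2})\in\mathbb R^2$,
\[
f_i=\tfrac12\|x_i\|^2,\quad g_i=x_{i1}-x_{i2},\quad h_i=-x_{i1}-1,
\]
and the coupling constraint $x_{12}-x_{22}=0$. The KKT point $p^\star=0$
satisfies all assumptions of~\cite{SEF}. For $\theta>0$, start from
\[
x^0=\theta\mathbf 1,\quad\nu^0=(\theta,\theta),\quad
\mu^0=(2\theta,2\theta),\quad\lambda^0=0,
\]
where $\mathbf 1\doteq(1,1,1,1)$. Then $\tilde F^0=0$, although $p^0$ is not
a KKT point. Induction on~\eqref{eq:admm} gives $\gamma^l=0$, $w^l=0$, and
\[
x^0+\bar s^l=\theta\Big(\frac{\rho}{1+\rho}\Big)^{l}\mathbf 1 .
\]
Thus $\bar s^l\ne\bar s^{l-1}$, and by~\eqref{eq:res} the
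criterion~\eqref{eq:stop} fails for every $l\ge1$. Since $\theta$ can be
arbitrarily small, such starting points exist in every neighborhood of
$p^\star$. A convention for zero tolerances is therefore also needed in
\cite[Theorem~2]{SEF}.\hfill$\square$
\end{ex}

\end{document}
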